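\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Multiway Cuts Characterize Random Projections\\ with Tensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rakhshan and Rabusseau showed that random tensor trains give a Johnson-Lindenstrauss transform while random matrix product operators of fixed rank do not. We determine which tensor networks do. The network is arbitrary, an index may be shared by any number of cores, and the entries are Gaussian or Rademacher. Let $W_j$ be the smallest product of the index dimensions that must be cut to divide the network, including its output, into $j+1$ parts. We prove that the network embeds $r$-dimensional subspaces with distortion $\eps$ and failure probability $e^{-L}\le 1/r$ if and only if
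\[
W_j\gtrsim (r+L)\left(\frac1{\eps^2}+\frac{L^{j-1}}{\eps}\right)\qquad\text{for every }j\ge1 .
\]
The implied constants depend only on the number $N$ of cores, and no logarithmic factor is lost. For ordinary networks and stacks of independent copies of them, the constants are $N^{\pm O(j)}$. The variance of the map is governed by $W_1$ alone, and networks with comparable variances can have very different guarantees.
\end{abstract}

\section{Introduction}

A dense random projection~(RP) of a tensor of order $N$ has exponentially many entries. The usual remedy is to build the RP by contracting $N$ small random cores. Many contraction patterns have been proposed, including Khatri-Rao products~\cite{sun}, rows in CP or Tensor Train~(TT) format~\cite{rr20}, trees~\cite{ahle} and Matrix Product Operators~(MPO)~\cite{batselier,feng}. Rakhshan and Rabusseau~\cite{rr21} showed that the pattern matters. With independent TT rows, Gaussian or Rademacher, the variance vanishes as the embedding size grows. With an MPO of fixed rank it does not. They left guarantees for tensorized randomized SVD and regression as future work. Their comparison raises a general question: given the diagram of a network, how good is the resulting RP?

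Most earlier answers are sufficient conditions for particular diagrams. Ma and Solomonik~\cite{ms}, extending~\cite{ahle}, treat Gaussian networks that can be read as a sequence of sketches, each accurate on its own. This covers an MPO with one output index and large rank. They note that their condition is not necessary, and they exclude indices shared by more than two cores. Cazeaux et al.~\cite{cazeaux} prove subspace embedding and injection bounds for stacked TT sketches, and Cama\~no et al.~\cite{camano} prove injection bounds for TT rows. For Khatri-Rao products of fixed order, Beretta and Musco~\cite{bm} obtain the optimal dimension up to logarithms. Powers of $\log(1/\delta)$, where $\delta$ is the failure probability, are known to be unavoidable for such products~\cite{ahle}.

There are also general tools. Lata{\l}a's theorem~\cite{latala} determines the moments for a single input vector, with constants that depend on the order. Matrix chaos inequalities~\cite{chaos} apply to subspaces at the price of logarithms, and Xu et al.~\cite{xu} use norm bounds for structured chaoses to study when a random network is close to an isometry on its input space. In physics, minimum cuts govern the entanglement of random networks~\cite{hayden}, and multiway cuts appear in their multi-entropies~\cite{hln}.

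Our contribution is a necessary and sufficient condition for all networks at once (Theorem~\ref{main}). It is sharp jointly in the subspace dimension, the distortion and the failure probability. The proof of sufficiency has three parts. First, we reduce an arbitrary subspace to a counting problem without a net over the subspace and without logarithmic loss. A net would not suffice, since some networks embed subspaces of dimension $r$ although they fail on a single vector with probability much larger than $e^{-r}$. Second, we solve the counting problem in terms of multiway cuts. Third, we transfer the result from Gaussian to Rademacher cores at a polynomial cost in $N$.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|Y\|_{L_q}=(\EE\|Y\|^q)^{1/q}$. The letters $c$ and $C$ denote positive absolute constants whose values may change. Logarithms are natural, and $H$ is Shannon entropy.

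\subsection{Tensors}

We identify tensors in $\RR^{d_1\times\dots\times d_N}$ with vectors. Let $V=[N]$ label the cores, let $0$ label the output, and put $V_0=V\cup\{0\}$. A \emph{network} is a finite family of \emph{edges} $e\subseteq V_0$ with $|e|\ge2$, each with an integer dimension $D_e\ge1$. An edge stands for an index shared by its members. A network is \emph{stacked} if each edge has two elements or equals $V_0$. Thus a stacked network is an ordinary tensor network, possibly repeated in independent copies that are indexed by the edge $V_0$.

A set $X$ \emph{splits} $e$ if $e$ meets both $X$ and its complement. A partition $P$ splits $e$ if one of its blocks does. The number of blocks is $|P|$. A family of sets is \emph{laminar} if any two members are nested or disjoint.

\subsection{Random Projection}

For a random matrix $S$ and a fixed matrix $U$ with orthonormal columns $u_1,\dots,u_r$, put
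\[
\Delta=U^\ts S^\ts SU-I_r .
\]
The bound $\|\Delta\|\le\eps$ says that $\|Sx\|^2=(1\pm\eps)\|x\|^2$ on the range of $U$. The case $r=1$ is the Johnson-Lindenstrauss property.

We use Gaussian concentration and the bound $\EE\|G\|\le\sqrt{n_1}+\sqrt{n_2}$ for an $n_1\times n_2$ standard Gaussian matrix~\cite{vershynin}. We also use hypercontractivity~\cite{janson}. If $\xi$ is a polynomial of degree at most $p$ in standard Gaussian variables, with values in a Euclidean space, then $\|\xi\|_{L_q}\le(q-1)^{p/2}\|\xi\|_{L_2}$ for $q\ge2$. Taking $q=2p/(p-1)$ and applying H\"older's inequality gives, for $p\ge2$ and any random variable $Y\ge0$,
\begin{equation}\label{hyper}
\EE\big[Y\|\xi\|^2\big]\le 9\,\|Y\|_{L_p}\,\EE\|\xi\|^2 .
\end{equation}

\section{Random Projections based on Tensor Networks}

\begin{definition}
Given a network and mode sizes $d_1,\dots,d_N$, let core $v$ have entries $G^v[i_v,(\alpha_e)_{e\ni v}]$, where $i_v\in[d_v]$ and $\alpha_e\in[D_e]$. All entries are independent standard Gaussian (resp.\ Rademacher) variables. The \emph{Gaussian (resp.\ Rademacher) RP} of the network is the matrix with $k=\prod_{e\ni0}D_e$ rows given by
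\[
S\big[(\alpha_e)_{e\ni0};\,i_1,\dots,i_N\big]=\Big(\prod_eD_e\Big)^{-1/2}\sum_{(\alpha_e)_{e\not\ni0}}\ \prod_{v\in V}G^v\big[i_v,(\alpha_e)_{e\ni v}\big].
\]
It is an \emph{$(r,\eps,\delta)$-embedding} if $\PP(\|\Delta\|>\eps)\le\delta$ for all mode sizes and all $U$ with $r$ orthonormal columns.
\end{definition}

\begin{definition}
For a partition $P$ of $V_0$, let $W(P)$ be the product of $D_e$ over the edges split by $P$. For $j\in[N]$, the $j$-th \emph{cut value} is $W_j=\min\{W(P):|P|=j+1\}$.
\end{definition}

Merging blocks shows that $W_j\ge W_1$. If all edges have two elements, then each edge split by $P$ is split by exactly two of its blocks, so
\begin{equation}\label{graphcuts}
W_j\ge W_1^{(j+1)/2}.
\end{equation}

\begin{theorem}\label{main}
Let $S$ be the Gaussian or Rademacher RP of a network with $N$ cores. Let $r\ge1$ and $\eps,\delta\in(0,1/3)$, and put
\[
\Phi_j(L)=(r+L)\left(\frac1{\eps^2}+\frac{L^{j-1}}\eps\right).
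\]
Let $\kappa=N^2$ if the network is stacked, and $\kappa=e^{16N}$ otherwise.
\begin{itemize}
\item[(i)] If $S$ is an $(r,\eps,\delta)$-embedding, then $W_j\ge(c/N)^j\,\Phi_j(\log(1/\delta))$ for all $j\in[N]$.
\item[(ii)] If $W_j\ge\kappa\,(CN^3)^j\,\Phi_j(\log(r/\delta))$ for all $j\in[N]$, then $S$ is an $(r,\eps,\delta)$-embedding.
\end{itemize}
\end{theorem}

The two logarithms agree within a factor of two when $\delta\le1/r$. If all edges have two elements, the distinction disappears for every $\delta$, because the conditions $W_j\ge(CN^6)^j\Phi_j(\log(1/\delta))$ imply those in~(ii). For $\delta>1/r$ this follows from~\eqref{graphcuts} and $\log(r/\delta)\le2\sqrt r$.

\subsection{Moments of a Tensor Network Random Projection}

We start with the real version of the replica expansion of~\cite{hayden}. A \emph{pairing} is a perfect matching of $[2m]$. Fix $\pi_0=\{\{2t-1,2t\}:t\in[m]\}$ and call its pairs \emph{replicas}. The \emph{rank} $\rho$ of a nonempty list of pairings is $m$ minus the number of connected components of their union.

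A \emph{configuration} $\pi$ assigns a pairing $\pi_v$ to each $v\in V$. For $A\subseteq V_0$, we write $\rho(A)$ for the rank of $(\pi_v)_{v\in A}$, with abbreviations such as $\rho(e,0)=\rho(e\cup\{0\})$. Since $m+\rho(A)$ is a rank in a graphic matroid, $\rho$ is monotone, and it is submodular on intersecting sets. The \emph{components} of $\pi$ are those of $\bigcup_{v\in V_0}\pi_v$. Each is a union of replicas. We put
\[
|\pi|=\rho(V_0),\qquad w(\pi)=\prod_eD_e^{-\rho(e)},\qquad c_m=\sum_{\pi\text{ with one component}}w(\pi).
\]

Let $T_\pi(x_1,\dots,x_{2m})$ be the scalar obtained by contracting mode $v$ of $x_y$ with mode $v$ of $x_{y'}$, for every $v\in V$ and $\{y,y'\}\in\pi_v$. Applying Isserlis' theorem to each Gaussian core gives
\[
\EE\prod_{t=1}^m\langle Sx_{2t-1},Sx_{2t}\rangle=\sum_\pi w(\pi)\,T_\pi(x_1,\dots,x_{2m}).
\]
Indeed, the $2m$ copies of $\alpha_e$ must be constant on the components of $\bigcup_{v\in e}\pi_v$. This leaves $D_e^{m-\rho(e)}$ choices, and the normalization contributes $D_e^{-m}$. The case $m=1$ gives $\EE S^\ts S=I$.

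Both $w$ and $T_\pi$ factor over components. Let $\Pi_m$ be the set of configurations in which no component is a single replica. By inclusion-exclusion,
\begin{equation}\label{wick}
\EE\prod_{t=1}^m\big(\langle Sx_{2t-1},Sx_{2t}\rangle-\langle x_{2t-1},x_{2t}\rangle\big)=\sum_{\pi\in\Pi_m}w(\pi)\,T_\pi(x_1,\dots,x_{2m}).
\end{equation}
For unit tensors $|T_\pi|\le1$, and $T_\pi=1$ when they all equal one rank-one tensor. So $c_2$ is the worst-case variance of $\|Sx\|^2$ over unit $x$. For $m=2$ there are three pairings, and $w(\pi)=1/W(P)$ for the partition $P$ of $V_0$ according to the value of $\pi_v$. Hence $2/W_1\le c_2\le3^N/W_1$. For the two-core MPO with rank $R$ we get $c_2=2/k+2/R+4/(kR)$, in agreement with~\cite[Proposition~1]{rr21}.

\subsection{Tensor Network Random Projection with a Small Cut}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
It suffices to treat Gaussian cores. Given $U$, replace each mode $\RR^{d_v}$ by $\RR^{d_v}\otimes\RR^n$ and tensor the input with $n^{-1/2}(1,\dots,1)$ in each new factor. A Rademacher core then acts as a core whose entries are independent normalized sums of $n$ signs. As $n\to\infty$, the matrix $\Delta$ converges in law to its Gaussian version. The condition $\|\Delta\|>\eps$ is open, so the Gaussian RP is also an $(r,\eps,\delta)$-embedding. Put $L=\log(1/\delta)$.

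Take a partition attaining $W_1$ and a core $v$ outside the block of $0$. Let $d_v$ be large and let the other mode sizes be $1$. Then $S$ factors through the indices of the split edges, so $S^\ts S$ is the Gram matrix of a matrix with $W_1$ rows. Nelson and Nguyen~\cite{nn} proved that, for $\eps,\delta<1/3$, an oblivious embedding of $r$-dimensional subspaces of $\RR^d$ needs at least $c\min\{d,(r+L)/\eps^2\}$ rows. Therefore
\begin{equation}\label{lower1}
W_j\ge W_1\ge c(r+L)/\eps^2 .
\end{equation}
This proves the claim if $L<6N$. Otherwise let $p$ be the largest even integer with $p\le L/(3N)$. Then $p\ge\max\{2,L/(6N)\}$.

Take a partition $B_0,\dots,B_j$ attaining $W_j$, with $0\in B_0$, and a core $v\in B_1$. Let $d_v=r$, let the other mode sizes be $1$, and let $U=I_r$. Let $\omega$ pair $2t$ with $2t+1$ modulo $2p$. By~\eqref{wick},
\[
\EE\tr\Delta^p=\sum_{\pi\in\Pi_p}w(\pi)\,r^{\,p-\rho(\pi_v,\omega)} .
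\]
Keep only the configurations that are constant on each block and for which $\pi_v\cup\pi_0$ is a single cycle. They satisfy $w(\pi)\ge W_j^{-(p-1)}$. Each of $B_1,\dots,B_j$ admits at least $(p-1)!\ge(p/e)^{p-1}$ pairings. Every choice of $\pi_v$ contributes a factor of at least $r$, and the choice $\pi_v=\omega$ contributes $r^p$. Hence
\[
\EE\tr\Delta^p\ge r\left(\frac{\max\{r,p/e\}\,(p/e)^{j-1}}{W_j}\right)^{p-1}.
\]

On the other hand, $Y=\tr\Delta^p=\|\Delta^{p/2}\|_F^2$ is the squared norm of a polynomial of degree $Np$, so $\EE Y^2\le9^{Np}(\EE Y)^2$. The Paley-Zygmund inequality gives
\[
\PP(Y\ge\EE Y/2)\ge9^{-Np}/4>e^{-3Np}\ge\delta .
\]
This event must intersect $\{\|\Delta\|\le\eps\}$, so $\EE Y\le2r\eps^p\le r\eps^{p-1}$. Thus $W_j\ge\max\{r,p/e\}(p/e)^{j-1}/\eps$. Together with~\eqref{lower1}, this proves~(i).
\end{proof}

\subsection{Tensor Network Random Projection with Gaussian Variables}

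The first proposition eliminates the subspace from the problem.

\begin{proposition}\label{subspace}
Let $p\ge2$ be even and let $\tau=1+r/p$. For Gaussian cores and every $U$,
\[
\EE\tr\Delta^p\le r\,C^p\sum_{\pi\in\Pi_p}w(\pi)\,\tau^{|\pi|}.
\]
\end{proposition}

\begin{proof}
We need the following inequality, which is a form of monogamy of entanglement. Bounding its terms separately would give $rp$ in place of $r+p$.

\begin{lemma}\label{monogamy}
Let $\mathcal H=\mathcal H_1\otimes\dots\otimes\mathcal H_n\otimes\mathcal H'$ be a product of Euclidean spaces, with $n\le p$. For $i\in[n]$, let $X_i(x):\mathcal H_i\to\mathcal F_i$ depend linearly on $x\in\RR^r$, with $\|X_i(x)\|_F\le\|x\|$. Define $K_i$ on $\RR^r\otimes\mathcal H$ by $K_i(x\otimes h)=X_i(x)h$, where $X_i(x)$ acts on the $i$-th factor. Then
\[
\sum_{i=1}^n\|K_i\psi\|^2\le C(r+p)\|\psi\|^2\qquad\text{for all }\psi .
\]
\end{lemma}

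\begin{proof}
By summing over an orthonormal basis of $\mathcal H'$, we may omit that factor. Let $g_i$ be independent standard Gaussian vectors in $\mathcal H_i$. Let $\psi(g)\in\RR^r$ be the contraction of $\psi$ with $g_1\otimes\dots\otimes g_n$, so that $\EE\|\psi(g)\|^2=\|\psi\|^2$. Define random matrices by $Y_ix=X_i(x)g_i$, and stack them into a matrix $Y$.

The expectation of $Y_i\psi(g)$ over $g_i$ is the contraction of $K_i\psi$ with the other Gaussian vectors. Jensen's inequality therefore gives $\|K_i\psi\|^2\le\EE\|Y_i\psi(g)\|^2$. By~\eqref{hyper},
\[
\sum_i\|K_i\psi\|^2\le\EE\big[\|Y\|^2\|\psi(g)\|^2\big]\le9\,\|Y\|_{L_{2p}}^2\|\psi\|^2 .
\]
For a unit vector $x$, the covariance of $Yx$ is block diagonal, and each block has trace at most $1$. Hence $\PP(\|Yx\|>\sqrt n+z)\le e^{-z^2/2}$. A $1/2$-net of the unit sphere gives $\PP(\|Y\|>2\sqrt n+2z)\le5^re^{-z^2/2}$, so $\|Y\|_{L_{2p}}^2\le C(r+p)$.
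\end{proof}

Expand $\tr\Delta^p=\sum_{a_1,\dots,a_p}\prod_i\Delta_{a_ia_{i+1}}$, where $a_{p+1}=a_1$. For any permutation $\varphi$ of $[p]$, we may apply~\eqref{wick} with $(u_{a_i},u_{a_{i+1}})$ placed at replica $\varphi(i)$. Let $Z_{\pi,\varphi}$ be the resulting value of $T_\pi$, summed over $a_1,\dots,a_p$. Averaging over $\varphi$ gives
\[
\EE\tr\Delta^p=\sum_{\pi\in\Pi_p}w(\pi)\,\frac1{p!}\sum_\varphi Z_{\pi,\varphi}.
\]
We fix $\pi$ and write the inner sum as the trace of a product of operators.

Call a pair of $\pi_v$, for $v\in V$, a \emph{wire}, and attach a copy of $\RR^{d_v}$ to it. For $B\subseteq[2p]$, let $\mathcal H_B$ be the tensor product over the wires with exactly one end in $B$. For $y\notin B$, reshape a tensor $x$ as a matrix from the wires joining $y$ to $B$ to the remaining wires at $y$. Tensoring with the identity gives a map $M_{B,y}(x):\mathcal H_B\to\mathcal H_{B\cup\{y\}}$. The product of the maps $M_{B,y}(x_y)$ along any ordering of $[2p]$ equals $T_\pi(x_1,\dots,x_{2p})$.

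For $A\subseteq[p]$, let $\hat A$ be the union of the replicas in $A$. Put
\[
\mathcal A_i=\bigoplus_{|A|=i}\RR^r\otimes\mathcal H_{\hat A},\qquad
\mathcal B_i=\bigoplus_{|A|=i,\ t\notin A}\mathcal H_{\hat A\cup\{2t-1\}} .
\]
Define $J_i:\mathcal A_i\to\mathcal B_i$ and $J_i':\mathcal A_{i+1}\to\mathcal B_i$ as follows. Their $(A,t)$ components read the summands $A$ and $A\cup\{t\}$, respectively, and act by
\[
x\otimes h\mapsto\eta_{A,t}\,M_{\hat A,2t-1}(Ux)\,h,\qquad
x\otimes h\mapsto\eta'_{A,t}\,M_{\hat A\cup\{2t-1\},2t}(Ux)^\ts h .
\]
Here $\eta_{A,t}=\sqrt\tau$ if $A$ is disjoint from the component of replica $t$, and $\eta'_{A,t}=\sqrt\tau$ if $A\cup\{t\}$ contains that component. All other weights equal $1$.

For fixed $A$, the points $2t-1$ with $t\notin A$ act on disjoint sets of wires of $\mathcal H_{\hat A}$. So Lemma~\ref{monogamy} bounds the total contribution of the terms of weight $1$. In a term of weight $\sqrt\tau$ no wire is contracted, so this term is $\sqrt\tau$ times an isometry. There are at most $p$ such terms, and $p\tau=r+p$. Hence $\|J_i\|^2\le C(r+p)$. The same argument applies to $J_i'$. For fixed $A'=A\cup\{t\}$, the term indexed by $t\in A'$ acts on the wires from $2t$ to the complement of $\hat{A'}$, and there are no such wires when its weight is $\sqrt\tau$.

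The product $J_{p-1}'^{\,\ts}J_{p-1}\cdots J_0'^{\,\ts}J_0$ acts on $\RR^r$. It is a sum over all orders of adding the replicas. Each order collects $\sqrt\tau$ at the first and at the last replica of each of the $p-|\pi|$ components. Taking the trace gives
\[
\tau^{p-|\pi|}\Big|\sum_\varphi Z_{\pi,\varphi}\Big|\le r\,\big(C(r+p)\big)^p=r\,(Cp\tau)^p .
\]
Since $p!\ge(p/e)^p$, the proposition follows.
\end{proof}

The second proposition bounds the total weight of connected configurations by the cut values.

\begin{proposition}\label{counting}
There is an absolute constant $C_1$ such that, for every network and every $m\ge2$,
\[
c_m\le\left(C_1\kappa\,\max_{j\in[N]}\frac{(N^2m)^j}{W_j}\right)^{m-1}.
\]
\end{proposition}

\begin{proof}
We reveal the pairings along a spanning tree rooted at $0$ and charge their entropy to partitions. The idea is that an edge can pay for entropy in one direction and for rank in the other. It was suggested by Frank's theorem on orientations with different connectivities from and to a root~\cite{frank}, although we do not need that theorem. We use three lemmas. The first bounds the cost of one step along the tree.

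\begin{lemma}\label{three}
Let $s\ge1$ and $Q\ge m$ be integers. For every pairing $\sigma$,
\[
\sum_\beta(s^2Q)^{-\rho(\sigma,\beta)}\,Q^{-\rho(\beta,\pi_0)}\,(Q^2/m)^{\rho(\sigma,\beta,\pi_0)-\rho(\sigma,\pi_0)}\le e^{8m/s}\,Q^{-\rho(\sigma,\pi_0)},
\]
where the sum is over all pairings $\beta$.
\end{lemma}

\begin{proof}
First let $\sigma,\omega$ be pairings of $2h\le2m$ points whose union is a single cycle. Let $G$ be an $s^2Q\times Q$ standard Gaussian matrix. Isserlis' theorem gives
\[
Z_h:=\sum_\beta(s^2Q)^{-\rho(\sigma,\beta)}Q^{-\rho(\beta,\omega)}=(s^2Q^2)^{-h}\,\EE\tr(GG^\ts)^h .
\]
Since $\|G\|_F$ is independent of $G/\|G\|_F$,
\[
\EE\tr(GG^\ts)^h\le\EE\big[\|G\|_F^2\|G\|^{2h-2}\big]=(s^2Q^2+2h-2)\,\EE\|G\|^{2h-2}.
\]
Put $\zeta=(s+1)\sqrt Q\ge\EE\|G\|$. The inequality $z^q\le\zeta^qe^{q(z-\zeta)/\zeta}$ and Gaussian concentration give $\EE\|G\|^q\le\zeta^qe^{q^2/(2\zeta^2)}$. We have $\zeta^2/(s^2Q^2)=(1+1/s)^2/Q$ and $h\le Q$, so
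\begin{equation}\label{onecycle}
Z_h\le\big(e^{6/s}/Q\big)^{h-1}.
\end{equation}

Now let $\sigma$ be arbitrary. For a given $\beta$, put $f=\rho(\sigma,\beta,\pi_0)-\rho(\sigma,\pi_0)$. The pairs of $\beta$ define a graph whose vertices are the cycles of $\sigma\cup\pi_0$. Choose a spanning forest $F\subseteq\beta$ of this graph. It has $f$ pairs.

Remove the pairs of $F$ one at a time. When removing $\{y,y'\}$, join the two $\sigma$-partners of $y$ and $y'$, and likewise their two $\pi_0$-partners. This lowers the number of pairs by one. It preserves the numbers of cycles of $\sigma\cup\beta$ and of $\beta\cup\pi_0$, and it merges two cycles of $\sigma\cup\pi_0$. So $\rho(\sigma,\beta)$ and $\rho(\beta,\pi_0)$ each drop by one, while $\rho(\sigma,\pi_0)$ is unchanged.

At the end, every remaining pair of $\beta$ lies within one cycle of the new $\sigma\cup\pi_0$. For fixed $F$, the sum over these remaining pairs is therefore bounded by a product of factors~\eqref{onecycle}. There are at most $(2m^2)^f/f!$ choices of $F$. The sum in the lemma is thus at most
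\[
\sum_{f\ge0}\frac{(2m^2)^f}{f!}\left(\frac{Q^2/m}{s^2Q^2}\right)^{f}\big(e^{6/s}/Q\big)^{\rho(\sigma,\pi_0)}\le e^{8m/s}Q^{-\rho(\sigma,\pi_0)} .\qedhere
\]
\end{proof}

The second lemma converts rank into cuts. For weights $y_X\ge0$ on the nonempty subsets of $V$, and for $v\in e\subseteq V_0$, put
\[
y(e)=\sum_{X\text{ splits }e}y_X,\qquad y(e;v)=\sum_{X:\ v\notin X,\ X\cap e\ne\emptyset}y_X .
\]

\begin{lemma}\label{cuts}
Let $\pi$ be a random configuration with one component, and let $\bar\rho=\EE\rho$. There are weights $y$ with laminar support and total $m-1$ such that, for all $v\in e\subseteq V_0$,
\[
y(e)\le\bar\rho(e),\qquad y(e;v)\le\bar\rho(e,0)-\bar\rho(v,0).
\]
\end{lemma}

\begin{proof}
First fix $\pi$. Let $A_v\subseteq\mathbb F_2^{2m}$ be the space of functions that are constant on the pairs of $\pi_v$. Define $\partial:\mathbb F_2^{2m}\to\mathbb F_2^m$ by $(\partial f)(t)=f(2t-1)+f(2t)$. Its kernel is $A_0$. Put $E_v=\partial A_v$. This space is spanned by the incidence vectors of the pairs of $\pi_v$, viewed as edges between replicas. Hence
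\[
\dim\sum_{u\in e}E_u=\rho(e,0).
\]
The space $\bigcap_{u\in e}A_u$ has dimension $m-\rho(e)$, and its intersection with $A_0$ has dimension $m-\rho(e,0)$. Its image under $\partial$ lies in every $E_u$ with $u\in e$, so
\[
\dim\bigcap_{u\in e}E_u\ge\rho(e,0)-\rho(e).
\]

Choose a basis $z_1,\dots,z_{m-1}$ of $\sum_vE_v$ in which each vector belongs to some $E_v$. Call $i$ a \emph{pivot} of a subspace if the subspace contains a vector whose last nonzero coordinate in this basis is the $i$-th. The set of pivots grows with the subspace, and its size is the dimension. Let
\[
X_i=\{v:\ i\text{ is a pivot of }E_v\}.
\]
These $m-1$ sets are nonempty and do not contain $0$. At most $\rho(e,0)$ of them meet $e$, at least $\rho(e,0)-\rho(e)$ of them contain $e$, and exactly $\rho(v,0)$ of them contain $v$. Giving each $X_i$ weight one and averaging over $\pi$ yields weights with total $m-1$ that satisfy both inequalities.

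Among all such weights, choose one that maximizes $\sum_Xy_X|X|^2$. The coefficients of $y_X$ in $y(e)$ and $y(e;v)$ are
\[
\mathbf 1[X\cap e\ne\emptyset]-\mathbf 1[e\subseteq X]\qquad\text{and}\qquad\mathbf 1[X\cap e\ne\emptyset]-\mathbf 1[v\in X].
\]
Both are submodular in $X$. If two sets in the support intersected without being nested, moving weight to their union and intersection would preserve the constraints and increase the objective. So the support is laminar.
\end{proof}

The third lemma refines these cuts into partitions and builds the tree. It is a variant of the primal-dual form of Kruskal's algorithm (see, e.g.,~\cite{gw}).

\begin{lemma}\label{tree}
Let $y$ have laminar support, and let $\ell(e)\ge y(e)$ for all $e\subseteq V_0$ with $|e|\ge2$. There exist weights $\mu_P\ge0$ on the partitions of $V_0$ with at least two blocks, a spanning tree on $V_0$ rooted at $0$, and for each $v\in V$ a set $e_v$ containing $v$ and its parent $v^-$, such that
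\begin{itemize}
\item[(a)] $\sum_{P\text{ splits }e}\mu_P\le\ell(e)$ for every $e$;
\item[(b)] $\sum_{v\in V}\big(\ell(e_v)-y(e_v;v)\big)\le\sum_P\mu_P(|P|-1)$;
\item[(c)] $\sum_P\mu_P\ge\sum_Xy_X$, and if $y=0$ then $\sum_P\mu_P\le\max_v\ell(\{v,0\})$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $\mu=0$ and residual values $\ell'=\ell$ and $y'=y$. We maintain $y'(e)\le\ell'(e)$ for all $e$. We also maintain a forest. As soon as $\ell'(e)=0$, possibly at the start, we add pairs of elements of $e$ to the forest, without creating cycles, until $e$ lies in one component. These pairs receive the label $e$. Call the components of the forest \emph{clusters}. By the invariant, each set in the support of $y'$ is a union of clusters.

While $y'\ne0$, choose a minimal set $X$ in its support. Let $P$ consist of $V_0\setminus X$ and the clusters inside $X$. Increase $\mu_P$ at unit rate. At the same rate, decrease $y'_X$ and every $\ell'(e)$ with $e$ split by $P$. The step ends when one of these values reaches zero. If $X$ splits $e$, both sides of the invariant decrease equally. If $P$ splits $e$ but $X$ does not, then $e\subseteq X$, and $y'(e)=0$ by minimality and laminarity. So the invariant is preserved.

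Once $y'=0$, continue in the same way with $P$ equal to the partition into clusters, until one cluster remains. Each step sets a residual value to zero, so the process ends. Root the resulting tree at $0$, and let $e_v$ be the label of $\{v,v^-\}$.

Property~(a) and the first part of~(c) hold by construction. If $y=0$, a vertex $v$ that is outside the cluster of $0$ in the last step has $\{v,0\}$ split in every step. This gives the second part of~(c).

For~(b), note that $\ell(e_v)$ is the total duration of the steps that split $e_v$. These steps precede the addition of $\{v,v^-\}$, so $v$ and $v^-$ are in different clusters during them. Every cluster is a subtree of the final tree. It therefore has at most one vertex whose parent lies outside it, and the cluster of $0$ has none.

A step with set $X$ contributes to the left side of~(b) at the rate
\[
\sum_{v\in V}\Big(\mathbf 1[P\text{ splits }e_v]-\mathbf 1[v\notin X,\ X\cap e_v\ne\emptyset]\Big).
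\]
The terms with $v\notin X$ vanish. The others sum to at most the number of clusters in $X$, which is $|P|-1$. A step with $y'=0$ also contributes at rate at most $|P|-1$. This proves~(b).
\end{proof}

We now prove the proposition. Draw a configuration with one component with probability $w(\pi)/c_m$. Then
\begin{equation}\label{gibbs}
\log c_m=H(\pi)-\sum_e\bar\rho(e)\log D_e .
\end{equation}
Fix integers $s\ge1$ and $Q\ge m$, and put $a=\log(s^2Q)$ and $b=\log Q$. Let $\lambda\in\RR$ satisfy
\begin{equation}\label{affine}
\log W_j\ge aj+\lambda\qquad\text{for all }j\in[N].
\end{equation}
Put $\theta=b/a$ if $\lambda\ge0$, and $\theta=0$ otherwise. Take $y$ from Lemma~\ref{cuts}, and apply Lemma~\ref{tree} to $\ell=\bar\rho$ and the weights $\theta y$.

For a random pairing $\beta$ and a positive function $f$, Jensen's inequality gives $H(\beta)+\EE\log f(\beta)\le\log\sum_\beta f(\beta)$. Apply this conditionally on $\pi_u$, where $u=v^-$, with the summand of Lemma~\ref{three}. After rearranging,
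\[
H(\pi_v\mid\pi_u)+\big[\bar\rho(u,v,0)-\bar\rho(u,0)\big]\log\frac Qm\le a\,\bar\rho(u,v)-b\big[\bar\rho(u,v,0)-\bar\rho(v,0)\big]+\frac{8m}s .
\]
We may replace $b$ by $a\theta\le b$. Submodularity gives $0\le\bar\rho(e_v,0)-\bar\rho(u,v,0)\le\bar\rho(e_v)-\bar\rho(u,v)$. Since $\theta\le1$, it follows that
\begin{align*}
\bar\rho(u,v)-\theta\big[\bar\rho(u,v,0)-\bar\rho(v,0)\big]
&\le\bar\rho(e_v)-\theta\big[\bar\rho(e_v,0)-\bar\rho(v,0)\big]\\
&\le\bar\rho(e_v)-\theta\,y(e_v;v).
\end{align*}
Add the vertices in an order in which parents precede children. The chain rule and submodularity give
\[
H(\pi)\le\sum_vH(\pi_v\mid\pi_{v^-}),\qquad m-1\le\sum_v\big[\bar\rho(v^-,v,0)-\bar\rho(v^-,0)\big].
\]
Summing over $v$ and using~(b), we obtain
\[
H(\pi)+(m-1)\log\frac Qm\le a\sum_P\mu_P(|P|-1)+\frac{8mN}s .
\]
By~(a) and~\eqref{affine},
\[
\sum_e\bar\rho(e)\log D_e\ge\sum_P\mu_P\log W(P)\ge a\sum_P\mu_P(|P|-1)+\lambda\sum_P\mu_P .
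\]
By~(c), $\sum_P\mu_P\ge(m-1)b/a$ if $\lambda\ge0$, and $\sum_P\mu_P\le m-1$ if $\lambda<0$. Substituting in~\eqref{gibbs} and using $m\le2(m-1)$ gives
\begin{equation}\label{master}
\frac{\log c_m}{m-1}\le\frac{16N}s-\log\frac Qm-\lambda+\max\{\lambda,0\}\,\frac{a-b}a .
\end{equation}

For a general network take $s=1$, $Q=m$ and $\lambda=\log\min_jW_j/m^j$. Then $a=b$, and~\eqref{master} proves the claim with $\kappa=e^{16N}$.

For a stacked network, an edge $V_0$ of dimension $D$ multiplies both sides of the claim by $D^{-(m-1)}$. We may therefore delete such edges, so that~\eqref{graphcuts} holds. Take
\[
s=N,\qquad\Lambda=\min_j\frac{W_j}{(N^2m)^{j-1}},\qquad Q=\max\big\{m,\lfloor\sqrt\Lambda/N^2\rfloor\big\},\qquad\lambda=\log\Lambda-a .
\]
Condition~\eqref{affine} reads $W_j\ge\Lambda(N^2Q)^{j-1}$. It holds by definition if $Q=m$, and by~\eqref{graphcuts} and $W_1\ge\Lambda$ otherwise. Since $N^2Q\ge\sqrt\Lambda/2$, we have $\lambda\le a+\log4$. As $a-b=2\log N$, the last term of~\eqref{master} is at most $\log(4N^2)$. Therefore
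\[
c_m^{1/(m-1)}\le4e^{16}N^2\cdot\frac mQ\cdot\frac{N^2Q}\Lambda=4e^{16}N^2\max_j\frac{(N^2m)^j}{W_j}.\qedhere
\]
\end{proof}

Combining the two propositions gives the moment bound for Gaussian cores.

\begin{theorem}\label{gaussian}
There is an absolute constant $C_0$ with the following property. Let $p\ge2$ be even, let $\eps>0$, and suppose that
\[
W_j\ge\kappa\,(C_0N^2)^j\,(r+p)\big(\eps^{-2}+\eps^{-1}p^{j-1}\big)\qquad\text{for all }j\in[N].
\]
Then the Gaussian RP satisfies $\EE\tr\Delta^p\le r(C\eps)^p$ for every $U$, and $c_2\le\eps^2/r$.
\end{theorem}

\begin{proof}
Let $2\le m\le p$. A sum of two positive numbers is at least their geometric mean with weights $\frac1{m-1}$ and $\frac{m-2}{m-1}$. Also $p^{(m-2)/(m-1)}\ge m^{1-1/(m-1)}\ge m/2$. Hence
\[
\eps^{-2}+\eps^{-1}p^{j-1}\ge\eps^{-m/(m-1)}(m/2)^{j-1}.
\]
With $C_0=\max\{2,2eC_1\}$, Proposition~\ref{counting} gives
\[
c_m\le\left(\frac m{2e(r+p)}\right)^{m-1}\eps^m .
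\]
In particular $c_2\le\eps^2/r$. Put $z=p/\eps$. Since $m^{m-1}/m!\le e^{m-1}$, we have $c_m\tau^{m-1}z^m/m!\le p\,2^{-(m-1)}$.

Decompose configurations into their components. The exponential formula shows that the sum $\sum_{\pi\in\Pi_p}w(\pi)\tau^{|\pi|}$ is $p!$ times the coefficient of $x^p$ in $\exp\big(\sum_{m=2}^pc_m\tau^{m-1}x^m/m!\big)$. All coefficients are nonnegative, so evaluating at $x=z$ gives
\[
\sum_{\pi\in\Pi_p}w(\pi)\tau^{|\pi|}\le p!\,z^{-p}e^p\le(e\eps)^p .
\]
Proposition~\ref{subspace} completes the proof.
\end{proof}

\subsection{Tensor Network Random Projection with Rademacher Variables}

Replacing the cores one at a time, with a constant loss for each, would cost a factor exponential in $N$. We compare all the cores at once. Write $\Delta(z)$ for $\Delta$ as a function of the list $z$ of core entries. Let $g$ be a standard Gaussian list and $\chi$ a Rademacher list.

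\begin{proposition}\label{rademacher}
Let $q\ge2$ be even, let $p=Nq$, and let $\gamma=\|\Delta(g)\|_{L_p}$. Then $\EE\tr\Delta(\chi)^q\le r(C\gamma)^q$.
\end{proposition}

\begin{proof}
The matrix $A(z)=S(z)U$ has degree at most one in each variable and total degree $N$. Write $A_i=\partial A/\partial z_i$.

We first bound $A_i$. Fix the variables other than $z_i$, and let $x$ be a unit vector with $\|A_ix\|=\|A_i\|$. Then $\langle x,\Delta x\rangle=\|A_i\|^2z_i^2+b_1z_i+b_0$ for some numbers $b_0$ and $b_1$. By symmetry and centering, its $L_p$ norm in $g_i$ is at least
\[
\tfrac12\|A_i\|^2\,\|g_i^2-1\|_{L_p}\ge cp\|A_i\|^2 .
\]
Integrating over the other variables gives
\begin{equation}\label{influence}
\|A_i(g)\|_{L_{2p}}^2\le C\gamma/p .
\end{equation}

Let $\xi$ be an $\RR^r$-valued polynomial of degree at most one in each variable and total degree at most $p$. Normalize it so that $\EE\|\xi(\chi)\|^2=\EE\|\xi(g)\|^2=1$. Its derivatives $\xi_i=\partial\xi/\partial z_i$ satisfy $\sum_i\EE\|\xi_i(g)\|^2\le p$.

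Expand $A\xi$ in products of the polynomials $1$, $z_i$ and $z_i^2-1$. These products are orthogonal under the Gaussian law. Those with a factor $z_i^2-1$ vanish at $\chi$, and the others are orthonormal under both laws. The part that contains $z_i^2-1$ is $(z_i^2-1)A_i\xi_i$. By~\eqref{hyper} and~\eqref{influence},
\[
0\le\EE\|A(g)\xi(g)\|^2-\EE\|A(\chi)\xi(\chi)\|^2\le2\sum_i\EE\|A_i(g)\xi_i(g)\|^2\le C\gamma .
\]
Inequality~\eqref{hyper} also gives $\big|\EE\|A(g)\xi(g)\|^2-1\big|\le9\gamma$. Hence
\[
\big|\EE\langle\xi(\chi),\Delta(\chi)\xi(\chi)\rangle\big|\le C\gamma .
\]

Let $T$ be multiplication by $\Delta(\chi)$, compressed to the $\RR^r$-valued functions of degree at most $p$ on the cube. It is symmetric, so the last bound gives $\|T\|\le C\gamma$. For a constant vector $x$ and $i\le q/2$, the function $\Delta^ix$ has degree at most $2Ni\le p$. Therefore $\Delta^{q/2}x=T^{q/2}x$. Summing $\EE\|\Delta(\chi)^{q/2}x\|^2$ over an orthonormal basis of $\RR^r$ proves the claim.
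\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Let $L=\log(r/\delta)>1$. Choose an even integer $q$ with $L\le q\le3L$, and put $p=Nq$. Let $\eps'=\eps/C'$ for a large absolute constant $C'$. Since $p\le3NL$, the hypothesis of~(ii), with $C$ large enough, implies that of Theorem~\ref{gaussian} for $p$ and $\eps'$.

As $r^{1/p}\le e$, we obtain $\|\Delta(g)\|_{L_q}\le\|\Delta(g)\|_{L_p}=O(\eps')$. Proposition~\ref{rademacher} and $r^{1/q}\le e$ give $\|\Delta(\chi)\|_{L_q}=O(\eps')$. The implied constants are absolute, so we can choose $C'$ to make both norms at most $\eps/e$. Markov's inequality then bounds the failure probability by $e^{-q}\le\delta$.
\end{proof}

The same condition gives a guarantee for the randomized SVD with any network.

\begin{corollary}\label{svd}
Assume the hypothesis of Theorem~\ref{main}(ii). Let $B$ be a matrix with $d_1\cdots d_N$ columns, let $B_r$ be a best rank-$r$ approximation of $B$, and let $\widehat B$ be the orthogonal projection of $B$ onto the range of $BS^\ts$. For every $\eta>0$, with probability at least $1-\delta-\eta$,
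\[
\|B-\widehat B\|_F^2\le(1+3\eps^2/\eta)\,\|B-B_r\|_F^2 .
\]
\end{corollary}

\begin{proof}
Let $U$ hold the leading $r$ right singular vectors, $U_\perp$ the others, and $\Sigma$ the remaining singular values. When $\|\Delta\|\le\eps<1/3$, the deterministic bound of~\cite[Theorem~9.1]{hmt} gives
\[
\|B-\widehat B\|_F^2\le\|\Sigma\|_F^2+\|\Sigma U_\perp^\ts S^\ts SU(I+\Delta)^{-1}\|_F^2\le\|\Sigma\|_F^2+3\|\Sigma U_\perp^\ts S^\ts SU\|_F^2 .
\]
By Markov's inequality, it suffices to show that $\EE\langle Sx,Sx'\rangle^2\le c_2\le\eps^2/r$ for orthonormal $x,x'$. For Gaussian cores this follows from~\eqref{wick} and Theorem~\ref{gaussian}.

For Rademacher cores, expand the variance of $\langle Sx,Sx'\rangle$ into covariances of monomials in the core entries. If one of two monomials is a square, their Rademacher covariance is zero and their Gaussian covariance is nonnegative. Otherwise both have mean zero, and the Rademacher covariance lies between zero and the Gaussian one. So the variance is at most the Gaussian variance for the entrywise absolute values of $x$ and $x'$, which is at most $c_2$.
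\end{proof}

\section{Examples}

In place of experiments, we evaluate the criterion on the maps of~\cite{rr20,rr21}. Let $N\ge2$. TT rows and MPOs have edges $\{v,v+1\}$ of dimension $R$, and CP rows have an edge $V$ of dimension $R$. Taking $k$ independent rows adds an edge $V_0$ of dimension $k$. An MPO instead has edges $\{0,v\}$ of dimensions $k_v$, with $k=k_1\cdots k_N$. Counting split edges gives the following values.

\begin{center}
\begin{tabular}{ll}
\toprule
Map & Cut values\\
\midrule
TT rows & $W_j=kR^{j-1}$\\
CP rows (Khatri-Rao if $R=1$) & $W_1=k$, and $W_j=kR$ for $j\ge2$\\
MPO with $k_1=k$ & $W_j=R^{j-1}\min\{k,R\}$ for $j<N$, and $W_N=kR^{N-1}$\\
MPO with all $k_v=k^{1/N}$ & $W_j=\min\{kR^{j-1},(Rk^{1/N})^j\}$\\
MPO with $k_1=k_N=R=\sqrt k$ & $W_j=R^{j+1}$\\
\bottomrule
\end{tabular}
\end{center}

The first and third rows explain the contrast found in~\cite{rr21}. For TT rows, every partition splits the row index, so all cut values grow with $k$. For the MPO with one output, a single bond is a cut. This obstruction disappears when the rank grows, however the output is distributed, because every MPO has $W_j\ge R^{j-1}\min\{k,R\}$. Thus Theorem~\ref{main} and Corollary~\ref{svd} apply to every Gaussian or Rademacher MPO with $\min\{k,R\}\ge CN^5(r+\log(r/\delta))/\eps^2$. This includes MPOs in which every $k_v$ is small, which the sequential criterion of~\cite{ms} does not cover.

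For CP rows of fixed order and $\delta\le1/r$, the number of rows that is necessary and sufficient is of order
\[
\frac{r+L}{\eps^2}+\frac{(r+L)L^{N-1}}{R\,\eps},\qquad L=\log(1/\delta).
\]
So the CP rank divides the second term and leaves the order of the first unchanged.

The variance does not determine the quality of an RP. Fix $N$ and $\eps$, and consider the MPO with $k_1=R=k$, the MPO in the last row of the table, and the Khatri-Rao map. All three have $k$ rows and worst-case variance of order $1/k$. By Theorem~\ref{main}, their worst-case failure probabilities on a single vector are, respectively,
\[
\exp\big(-\Theta(k)\big),\qquad\exp\big(-\Theta(k^{(N+1)/(2N)})\big),\qquad\exp\big(-\Theta(k^{1/N})\big).
\]
The second map nevertheless embeds subspaces of dimension $\Theta(k)$.

More generally, fix a connected graph on $V_0$ and the distortion $\eps$, give every edge dimension $D$, and let $D\to\infty$. At fixed $\delta$, the largest embeddable dimension is $\Theta(D^{\lambda_*})$, where $\lambda_*$ is the edge connectivity of the graph. For a single vector, the largest possible value of $\log(1/\delta)$ is $\Theta(D^{\sigma_*})$, where
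\[
\sigma_*=\min_{|P|\ge2}\frac{\#\{\text{edges split by }P\}}{|P|-1}.
\]
By the theorem of Tutte and Nash-Williams~\cite{nw,tutte}, $\sigma_*$ is the fractional packing number of spanning trees. So connectivity determines the subspace dimension, and tree packing determines the failure probability.

\section{Conclusion}

We showed that the cut values $W_1,\dots,W_N$ determine the embedding guarantees of every Gaussian or Rademacher tensor network, up to factors that depend only on the number of cores. Three questions remain. The powers of $N$ are not optimized, and specialized analyses give better ones for TT sketches~\cite{cazeaux,ms}. We do not know whether the factor $e^{16N}$ for networks that are not stacked can be made polynomial. Finally, when some edge has more than two elements and $\delta$ is much larger than $1/r$, our two conditions differ by the replacement of $\log(1/\delta)$ with $\log(r/\delta)$.

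\end{document}
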